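# Learning Hidden Features of Unknown Dimension for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender rarely observes every feature that drives its payoffs. Contextual bandits with hidden features compensate by learning an $l$-dimensional vector for each of $K$ arms from the feedback of $N$ users. Their guarantees take $l$ as an input, although the number of unobserved features is itself unobserved.

We determine what it costs not to know $l$. The answer is tight up to logarithms for all $N$, $K$, $l$ and horizons $T$, when the pool size and the observed dimension are fixed. If users and candidate pools are chosen in advance, there is no cost. If they may react to past feedback, the Pareto-optimal regret profiles are
$$B+\sqrt{(N+K)lT}+\frac TB\min\big\{(N+K)l,\ (NK)^{2/3},\ B^{2/3}\big\},$$
capped at $T$, where $B$ is the regret with one hidden feature. The usual model selection trade-off therefore stops worsening at $(NK)^{2/3}$ parameters. The upper bound requires no initialization, incoherence or diversity condition, and it holds for arbitrary model classes.

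**Keywords**

Contextual bandits, hidden features, model selection, Pareto frontier, regret analysis

## 1. INTRODUCTION

An online service repeatedly receives a user, retrieves a short pool of candidate items, and displays one of them. A contextual bandit algorithm makes this choice from the features it can see. When relevant features are missing, its payoff estimates remain biased however much data it collects.

Wang, Wu and Wang [17] proposed to learn the missing features together with the users' preferences. Their algorithm, hLinUCB, is analyzed under two assumptions: the estimates are properly initialized, and the hidden dimension $l$ is known. They left the removal of both as open problems.

Computation aside, later work removes the first assumption. With $d$ observed features, the model has
$$D_l=Nd+(N+K)l$$
parameters, and SquareCB [8] attains regret $\tilde O(\sqrt{kD_lT})$ on pools of size $k$. The second assumption is harder to remove, because $l$ sets the exploration rate. A learner that explores for a large $l$ wastes trials on simple instances. A learner that explores for a small $l$ may never collect the data that would reveal its mistake. General model selection [13] gives regret $\tilde O(\sqrt k\,(B+D_lT/B))$ for a budget $B$ of the learner's choice. Being optimal at $l=1$ then loses a factor $\sqrt l$ at dimension $l$.

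In this paper, we find the true trade-off. It depends on whether the arrivals, meaning the users and their pools, react to past feedback. Such reactions are natural: satisfied users return, and retrieval systems are retrained on click logs.

The table summarizes our results for $N=K=n$, $T\ge n^4$, and fixed $k$ and $d$, omitting logarithms.

| Setting | Regret at dimension $l$, if optimal at $l=1$ | Best loss factor valid for all $l$ |
|---|---|---|
| $l$ known [8] | $\sqrt{l}\,\sqrt{nT}$ | $1$ |
| $l$ unknown, earlier bound [13] | $l\,\sqrt{nT}$ | $n^{1/4}$ |
| $l$ unknown, adaptive arrivals (tight) | $(\sqrt l+\min\{l,n^{1/3}\})\sqrt{nT}$ | $n^{1/12}$ |
| $l$ unknown, oblivious arrivals (tight) | $\sqrt{l}\,\sqrt{nT}$ | $1$ |

The third row is our main result. The loss factor in its middle column grows until $l=n^{1/3}$, then falls, and disappears at $l=n^{2/3}$.

The reason is an inequality that holds for every prior and every arrival process. Over $Z$ user-arm pairs, a model that a Bayesian learner wrongly discounts can cause only about $Z^{2/3}$ units of unanticipated squared error. This bound does not depend on the complexity of that model or of its competitors.

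## 2. RELATED WORK

Three lines of research are relevant: 1) bandits with hidden or low-rank structure; 2) model selection for bandits; and 3) risk estimation.

Since [17], hidden structure has been studied mainly with a fixed arm set. Jain and Pal [9] analyze online low-rank matrix completion. Jedra et al. [10] obtain regret $\tilde O(r^{5/4}(N+K)^{3/4}\sqrt T)$ for well-conditioned, incoherent matrices of rank $r$ with i.i.d. users. Kim et al. [11] need no knowledge of the hidden feature space, but they have a single preference vector, so nothing is shared between users. These works do not give the cost of adaptation under arbitrary arrivals.

Model selection for contextual bandits was posed in [7]. For linear classes with stochastic contexts, Foster et al. [6] and Muthukumar and Krishnamurthy [14] test for misspecification and enlarge the model when the test fails. Our oblivious algorithm follows this plan. Pareto frontiers for non-contextual bandits appear in [12, 18].

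The closest work is that of Marinov and Zimmert [13], who show that the trade-off $B+T\ln|\Pi|/B$ is tight for general policy classes $\Pi$. Their adaptive lower bound requires low regret against the small class in every environment. We require it only when that class contains the truth, as in [17]. Our lower bound borrows their use of a safe arm and of an adversary that moves on once exploration has been paid for.

In statistics, the error of an estimator can often be estimated more accurately than the parameter itself [15]. Carpentier et al. [4] use this to build rank-adaptive confidence sets for matrix completion under random sampling. Our oblivious algorithm rests on the same observation. A gap between oblivious and adaptive adversaries is known for a different problem, robust mean testing [3].

We also use the Cauchy–Schwarz analysis of Thompson sampling [16], the passage from Bayesian to worst-case regret by minimax duality [2], and inverse gap weighting [1, 8]. The occupation argument in Lemma 1 is a discrete form of Tanaka's formula.

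## 3. METHODOLOGY

We first describe the model, the main lemma and two algorithms, and then state their regret bounds. Proofs are in the Appendix. Throughout, $C$ and $c$ denote positive absolute constants, and $\iota=\ln(2NKT)$.

### 3.1 Contextual Bandit with an Unknown Hidden Dimension

There are $N$ users and $K\ge2$ arms. Arm $a$ has a known feature vector $\mathbf x_a\in\mathbb R^d$, with $d\ge1$. At trial $t\le T$, the learner receives a user $u_t$ and a nonempty pool $\mathcal A_t$ of at most $k$ arms. It selects $a_t\in\mathcal A_t$ and observes
$$r_t=M_{u_t,a_t}+\eta_t,\qquad M_{u,a}=\mathbf x_a^{\mathsf T}\boldsymbol\theta^{\mathbf x}_u+\mathbf v_a^{\mathsf T}\boldsymbol\theta^{\mathbf v}_u. \tag{1}$$
As in [17], the noise is independent and Gaussian. We take its variance to be one.

For $0\le l\le\min\{N,K\}$, let $\mathcal M_l$ be the set of matrices in $[-1,1]^{N\times K}$ of the form (1) with $\mathbf v_a,\boldsymbol\theta^{\mathbf v}_u\in\mathbb R^l$. The regret is
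$$\mathbf R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A_t}M_{u_t,a}-M_{u_t,a_t}\Big).$$

Arrivals are *oblivious* if the sequence $(u_t,\mathcal A_t)$ is fixed in advance. They are *adaptive* if $(u_t,\mathcal A_t)$ may be a random function of $M$ and of all earlier arrivals, choices and payoffs. We write $\mathbf R_l(T)$ for an algorithm's worst-case regret over $\mathcal M_l$ and adaptive arrivals.

**Cells and entropy.** Call a user-arm pair a *cell*. There are $Z=NK$ cells, and each trial offers at most $k$ of them. A class of mean vectors in $[-1,1]^Z$ has *entropy at most* $h\ge1$ if it can be partitioned into at most $e^h$ pieces of sup-norm diameter at most $T^{-1/2}$.

The class $\mathcal M_l$ has entropy at most
$$h_l=CD_l\,\iota. \tag{2}$$
To see this, fix an orthonormal basis $Q_1$ for the span of the $d$ observed features in $\mathbb R^K$. Every $M\in\mathcal M_l$ can be written as $U_1Q_1^{\mathsf T}+U_2Q_2^{\mathsf T}$, where $Q_2$ consists of at most $l$ further orthonormal columns. The matrices $U_1,U_2,Q_2$ have at most $D_l$ entries in total, each bounded by $\sqrt K$ in absolute value. Cutting their ranges into intervals of length $1/(2K^2T)$ proves (2).

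**Two clicks from one payoff.** We use the standard device of splitting a Gaussian observation. Draw $\zeta_t\sim N(0,1)$ and set
$$b_t=\mathbf 1\{r_t+\zeta_t>0\},\qquad b_t'=\mathbf 1\{r_t-\zeta_t>0\}. \tag{3}$$
When cell $e$ is played, these *clicks* are independent Bernoulli variables with mean $q_e=\varphi(M_e)$, where $\varphi(z)=\Pr(N(z,2)>0)$. On $[-1,1]$ we have $1/5\le\varphi\le4/5$ and $1/5\le\varphi'\le1$. Regret measured in $M$ is therefore at most five times regret measured in $q$.

**A Bayesian learner.** An *environment* consists of a class index $j^*$, a mean vector $M$ in that class, and a deterministic rule mapping past pools, choices and clicks to the next pool. Fix a finitely supported prior on environments and a policy that uses the payoffs only through the clicks. Let $P$ be the resulting joint law.

The following lemma limits how much the learner can underestimate its own error.

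**LEMMA 1.** *Let $\mathcal E$ be an event of positive probability determined by the environment. Put $P'=P(\cdot\mid\mathcal E)$ and $\Lambda=\ln(1/P(\mathcal E))$. Let $\mathcal H_t$ be the history up to and including the choice of the cell $e_t$, and define*
$$m_t=\mathbb E[q_{e_t}\mid\mathcal H_t],\quad V_t=\mathbb E[(q_{e_t}-m_t)^2\mid\mathcal H_t],\quad W_t=\mathbb E'[(q_{e_t}-m_t)^2\mid\mathcal H_t].$$
*Then for all $0<\beta\le\alpha\le1$,*
$$\mathbb E'\sum_{t=1}^T W_t\,\mathbf 1\{W_t>\beta^2,\ W_t\ge20V_t\}\le\frac{3\Lambda}{\alpha^2}+1152\,(1+6\Lambda)\,Z\alpha\Big\lceil2\log_2\frac\alpha\beta\Big\rceil. \tag{4}$$

Here $V_t$ is the error the learner anticipates, and $W_t$ is the error it makes if $\mathcal E$ holds. When the posterior means under $P'$ and $P$ differ, the clicks provide evidence for $\mathcal E$. Total evidence is at most $\Lambda$, which gives the first term.

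When the two means agree but $W_t\gg V_t$, each click moves one of them much further than the other. An adversary can keep them together only briefly in each cell, which gives the second term. The terms balance at $\alpha=Z^{-1/3}$.

**Algorithm 1: Thompson sampling on clicks**

1. **Input:** a prior on environments.
2. At each trial, update the posterior with the new pool.
3. Sample an environment from the posterior and play its best cell in the pool.
4. Form the clicks (3) and update the posterior with them.

For oblivious arrivals, the learner can estimate its error directly. Let $I$ be a set of trials with forecasts $\hat M_s$. Let $z(I)$ be the number of distinct cells played in $I$, and let $\bar r_e$ be the average payoff of cell $e$ within $I$. Define
$$\hat E(I)=\sum_{s\in I}\big(r_s-\hat M_s(a_s)\big)^2-\sum_{s\in I}(r_s-\bar r_{e_s})^2-z(I). \tag{5}$$

The forecasts come from exponential weights on clicks, with square loss and learning rate $1/2$. There is one expert $\varphi(M)$ for each piece of each class in (2). The initial weight is split evenly between classes, and then evenly within each class. The predicted click probability is mapped back through $\varphi^{-1}$.

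**Algorithm 2: Learning with held-out error estimates**

1. Set $D\leftarrow D_0$ and $I\leftarrow\emptyset$. Repeat steps 2–5 at each trial.
2. Compute the forecasts $\hat M_t(a)$ for $a\in\mathcal A_t$, and a maximizer $a'$.
3. Put $\gamma=\sqrt{kT/D}$. Play each $a\ne a'$ with probability $1/\big(|\mathcal A_t|+\gamma(\hat M_t(a')-\hat M_t(a))\big)$, and play $a'$ otherwise.
4. Toss a fair coin. On heads, train the forecaster on $b_t$. On tails, add $t$ to $I$.
5. If $\hat E(I)>C_1(D+\sqrt{NK})\iota$, begin a new epoch with $D\leftarrow2D$ and $I\leftarrow\emptyset$.

Here $C_1$ is a sufficiently large absolute constant.

### 3.2 Regret Analysis

Our main upper bound uses nothing about the model classes except their entropies.

**THEOREM 1.** *Consider any $J$ classes of mean vectors in $[-1,1]^Z$, with entropies at most $h_1,\dots,h_J$. For every $B\ge1$, there is one algorithm such that, for every $j$, every $M$ in class $j$ and all adaptive arrivals,*
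$$\mathbf R(T)\le C\sqrt k\,\ln^2(2JT)\Big(B+\sqrt{h_jT}+\frac TB\min\{h_j,\ Z^{2/3},\ B^{2/3}\}\Big). \tag{6}$$
*In particular, for hidden features, $\mathbf R_l(T)\le C\sqrt k\,\iota^3\,\Psi_B(l)$ for all $l$ simultaneously, where*
$$\Psi_B(l)=B+\sqrt{D_lT}+\frac TB\min\{D_l,\ (NK)^{2/3},\ B^{2/3}\}.$$

We show that Algorithm 1 satisfies the prior average of (6), for every prior. Minimax duality then yields a single algorithm that needs no prior.

For large budgets, the result does not depend on the noise being Gaussian or having a known variance.

**PROPOSITION 1.** *Suppose instead that the payoffs are arbitrary random variables in $[-1,1]$ with conditional mean $M_{e_t}$. Then Theorem 1 holds whenever $B\ge Z^{5/3}$.*

With oblivious arrivals, there is no trade-off at all.

**THEOREM 2.** *Under oblivious arrivals, for every $l\ge0$ and every $M\in\mathcal M_l$, Algorithm 2 satisfies*
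$$\mathbf R(T)\le C\iota\sqrt{kD_lT}.$$

The statistic (5) has additive error about $\sqrt{NK}$, which is smaller than the $N+K$ parameters of one hidden feature. The theorem includes $l=0$. In that case the regret is $\tilde O(\sqrt{kNdT})$, so guarding against hidden features adds no polynomial dependence on $K$ when none exist.

## 4. LOWER BOUNDS

We now show that every term of $\Psi_B$ is necessary.

**THEOREM 3.** *Let $k\ge2$. Take any algorithm and put $B=\mathbf R_1(T)$. Then for every $1\le l\le\min\{N,K\}$,*
$$\mathbf R_l(T)\ge\frac{c}{d}\,\min\{T,\Psi_B(l)\}.$$
*The lower bound $c\min\{T,\sqrt{(N+K)lT}\}$ holds even when $l$ is known and arrivals are oblivious.*

The construction uses $G$ unknown vectors in the plane. Each can be measured along about $\sqrt G$ directions, with one cell per direction. The pool always offers the direction most nearly orthogonal to the current estimate. The payoffs then resemble pure noise, although their true means are far enough from zero to cause regret. This uses about $G^{3/2}$ cells, which explains the limit $(NK)^{2/3}$.

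The arrival rule in this construction is deterministic and does not know $M$. All hidden features and preference vectors have norm at most $\sqrt2$, so norm constraints like those of [17] do not help.

**COROLLARY 1.** *Fix $d$ and $k\ge2$, and let $T\ge(NK)^2$. Up to logarithmic factors,*
$$\inf_{\rm algorithms}\ \max_{l\ge1}\frac{\mathbf R_l(T)}{\sqrt{D_lT}}\ \asymp\ \max\Big\{1,\ \frac{(NK)^{1/6}}{(N+K)^{1/4}}\Big\}.$$

Under adaptive arrivals, the hidden dimension is therefore free precisely when one of $N$ and $K$ is at least roughly the square of the other.

## 5. CONCLUSIONS

We determined the cost of an unknown hidden dimension in the model of [17]. It is logarithmic under oblivious arrivals. Under adaptive arrivals it is described by the frontier $\Psi_B$, whose model selection term saturates at $(NK)^{2/3}$ parameters.

These results are statistical, and neither algorithm is claimed to run in polynomial time. Our bounds match for fixed $d$ and $k$; the experiments of [17] use pools of 10 or 25 arms. We do not determine the optimal dependence on a growing pool size.

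## APPENDIX

### Proof of Lemma 1

Let $m'_t$ and $V'_t$ be the posterior mean and variance of $q_{e_t}$ under $P'$. Put $X_t=m'_t-m_t$, so that $W_t=V'_t+X_t^2$.

Let $\mathrm{KL}_t$ be the divergence from the law of $(b_t,b'_t)$ under $P'$ to its law under $P$, both conditional on $\mathcal H_t$. Since $\mathrm{KL}(P'\|P)=\Lambda$, the chain rule and Pinsker's inequality give
$$\mathbb E'\sum_t\mathrm{KL}_t\le\Lambda,\qquad 2X_t^2\le\mathrm{KL}_t. \tag{7}$$
We divide the trials counted in (4) into three groups.

**(a) Trials with $X_t^2>\alpha^2W_t/4$.** By (7), they contribute at most $2\Lambda/\alpha^2$.

**(b) Other trials with $W_t>\alpha^2$.** The statistic $(b_t-m_t)(b'_t-m_t)$ takes values in an interval of length at most one. Its conditional mean is $W_t$ under $P'$ and $V_t\le W_t/20$ under $P$. Pinsker's inequality gives
$$\mathrm{KL}_t\ge2(19W_t/20)^2\ge\alpha^2W_t.$$
These trials contribute at most $\Lambda/\alpha^2$.

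**(c) The remaining trials.** They satisfy
$$\beta^2<W_t\le\alpha^2,\qquad X_t^2\le\alpha^2W_t/4,\qquad V_t\le W_t/20.$$
Cover $(\beta^2,\alpha^2]$ by $\lceil2\log_2(\alpha/\beta)\rceil$ intervals $(\lambda/2,\lambda]$ with $\lambda\le\alpha^2$. Fix one such interval and one cell $e$. It suffices to show that the corresponding trials contribute at most $1152(1+6\Lambda)\alpha$.

Split each trial into four steps: the pool, the choice, the first click and the second click. Let $(\mathcal F_s)_{s=0}^{4T}$ be the resulting filtration. From now on, $m_s,m'_s,V_s,V'_s,W_s$ and $X_s$ refer to the fixed cell $e$ given $\mathcal F_s$.

Let $L_s=P(\mathcal E\mid\mathcal F_s)/P(\mathcal E)$ be the likelihood ratio, and set $m'_s=m_s$ where $L_s=0$. Call $s$ *marked* if $e$ has just been chosen in a trial of group (c) and $\lambda/2<W_s\le\lambda$. This event belongs to $\mathcal F_s$.

*Each marked step moves $X$.* By Bayes' rule, a click changes a posterior mean $m$ with variance $V$ by $V/m$ or by $-V/(1-m)$. The size of the change is therefore between $5V/4$ and $5V$. At a marked step $V'_s\ge3W_s/4$, so
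$$|X_{s+1}-X_s|\ge\tfrac{15}{16}W_s-\tfrac14W_s\ge\lambda/4.$$

Put $\delta=\alpha\sqrt\lambda\ge\lambda$. At a marked step, $|X_s|\le\delta/2$. Define $\Phi(z)=z^2/(2\delta)$ for $|z|\le\delta$, and $\Phi(z)=|z|-\delta/2$ otherwise. This function is convex and $|\Phi'|\le1$. Hence at every step,
$$\Phi(X_{s+1})-\Phi(X_s)-\Phi'(X_s)(X_{s+1}-X_s)\ \ge\ \frac{\lambda^2}{32\delta}\,\mathbf 1\{s\text{ is marked}\}. \tag{8}$$
Indeed, at a marked step the first $\lambda/4$ of the displacement lies in the region where $\Phi''=1/\delta$.

*Phases.* A phase starts at the first marked step $\tau$ not yet covered. It ends at the first later step $\tau'$ with $L_{\tau'}\ge2L_\tau$, or at $4T$ if there is none. It covers the marked steps in $[\tau,\tau')$.

For stopping times $\sigma\le\sigma'$, the ratio $\rho=L_\sigma/L_{\sigma'}$ satisfies $\mathbb E'[\rho\mid\mathcal F_\sigma]\le1$. Also,
$$-\ln\rho\ge1-\rho+\tfrac16\mathbf 1\{\rho\le1/2\}.$$
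Sum this over the phases and the gaps around them. Since $L_0=1$ and $\ln L_{4T}\le\Lambda$, at most $6\Lambda$ phases end by doubling in $P'$-expectation. The expected number of phases is thus at most $1+6\Lambda$.

*One phase.* Condition on $\mathcal F_\tau$. For $s\ge\tau$, put
$$A_s=|m_s-m_\tau|+\Big|\sum_{\tau\le i<s}\Phi'(X_i)(m_{i+1}-m_i)\Big|,$$
and define $A'_s$ in the same way with $m'$ in place of $m$.

The two expressions inside absolute values are $P$-martingales with second moments at most $V_\tau\le\lambda$. Their counterparts in $A'_s$ are $P'$-martingales with second moments at most $V'_\tau\le\lambda$. Doob's inequality gives
$$\mathbb E\max_sA_s\le4\sqrt\lambda,\qquad\mathbb E'\max_sA'_s\le4\sqrt\lambda.$$

Let $A^*=\max\{A_s:s\ge\tau,\ L_s\le8L_\tau\}$. Change measure at the first step where both $A_s>y$ and $L_s\le8L_\tau$. This gives $P'(A^*>y)\le8P(\max_sA_s>y)$ for all $y>0$, so $\mathbb E'A^*\le32\sqrt\lambda$.

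Suppose the phase has $n$ marked steps, the last being $s^*$. One click multiplies $L$ by at most four, so $L_{s^*+1}\le8L_\tau$. Summing (8) from $\tau$ to $s^*$ gives, on every path,
$$n\,\frac{\lambda^2}{32\delta}\le A_{s^*+1}+A'_{s^*+1}\le A^*+\max_sA'_s.$$
Thus $\mathbb E'[n\lambda\mid\mathcal F_\tau]\le32\cdot36\,\delta/\sqrt\lambda=1152\alpha$. Each marked step contributes at most $\lambda$ to (4). Multiplying by the expected number of phases completes the proof. □

### Proof of Theorem 1

Regret never exceeds $2T$. We may therefore assume $B\le T$ and discard every class with $h_j>T$. Put
$$H=\min\{Z,B\}^{2/3},\qquad\alpha=H^{-1/2},\qquad\beta=H/B\le\alpha,$$
$$\Gamma_j=B+\sqrt{h_jT},\qquad\psi_j=\Gamma_j+\frac TB\min\{h_j,H\}\in[1,3T].$$

Fix a finitely supported prior and run Algorithm 1 with a fixed tie-breaking rule. Let $\pi^j=P(j^*=j)$ and $\Lambda_j=\ln(1/\pi^j)$. Let $P^j$, $\mathbb E^j$ and $W^j_t$ correspond to the event $\mathcal E=\{j^*=j\}$. Classes of probability zero are omitted throughout.

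**Step 1: two error bounds.** Let $F$ be a piece in the partition of class $j$. Apply (7) to the event $\{j^*=j,\ M\in F\}$. Given this event, the posterior mean of each cell is within $T^{-1/2}$ of its true value. Hence
$$\mathbb E^j\Big[\sum_t(q_{e_t}-m_t)^2\ \Big|\ M\in F\Big]\le\Lambda_j+\ln\frac1{P^j(M\in F)}+2.$$
Averaging over $F$ gives
$$\mathbb E^j\sum_tW^j_t\le\Lambda_j+h_j+2\le3(1+\Lambda_j)h_j. \tag{9}$$

Lemma 1 gives
$$\mathbb E^j\sum_tW^j_t\,\mathbf 1\{W^j_t>\beta^2,\ W^j_t\ge20V_t\}\le C(1+\Lambda_j)H\ln(2T). \tag{10}$$
Indeed, if $Z\le B$, then $Z\alpha=H$ and $\alpha/\beta\le T$. If $Z>B$, then $\alpha=\beta$ and the last term of (4) vanishes.

**Step 2: one trial.** Condition on the history including the current pool. Let $\pi^j_t$ be the posterior probability of class $j$, and put $\bar\Gamma_t=\sum_j\pi^j_t\Gamma_j\ge B$.

For a cell $e$ in the pool, define $m_e$, $V_e$ and $W^j_e$ as in Lemma 1, so that $V_e=\sum_j\pi^j_tW^j_e$. Let $e^*$ be the best cell in the pool and let $p_e$ be the posterior probability that $e^*=e$. Algorithm 1 plays $e$ with probability $p_e$. Its conditional regret, measured in $q$, is therefore
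$$\sum_e\mathbb E\big[\mathbf 1\{e^*=e\}(q_e-m_e)\big]. \tag{11}$$

Call a class $j$ *remote* if $h_j>H$ and $\Gamma_j>40\bar\Gamma_t$. By Markov's inequality, remote classes have total posterior mass at most $1/40$. At a cell $e$, a remote class is:

- *faint* if $W^j_e\le\beta^2$;
- *loud* if $W^j_e>\beta^2$ and $W^j_e\ge20V_e$;
- *intermediate* otherwise.

A class is *charged* at $e$ if it is loud or is not remote. Put $g_e=\sum_{j\text{ charged}}\pi^j_tW^j_e$. We claim that
$$\sum_{j\text{ not faint}}\pi^j_tW^j_e\le2g_e. \tag{12}$$
If no class is intermediate, the left side equals $g_e$. Otherwise $\beta^2<20V_e$, so every faint or intermediate class has $W^j_e<20V_e$. Together these classes contribute at most $V_e/2$ to $V_e$. Then $V_e\le2g_e$, which proves (12).

Split each term of (11) according to whether $j^*$ is faint at $e$. By Cauchy–Schwarz and (12), the non-faint part is at most $\sqrt{2p_eg_e}$. A faint class $j$ contributes at most $\pi^j_t\beta\sqrt{P^j(e^*=e)}$. Summing over at most $k$ cells, and using $\sqrt{2y}\le z+y/z$ for $z>0$, we bound (11) by
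$$\sqrt k\Big(\frac{\bar\Gamma_t}T+\frac T{\bar\Gamma_t}\sum_ep_eg_e+\beta\sum_{j:h_j>H}\pi^j_t\Big). \tag{13}$$

**Step 3: summing over trials.** In expectation, the first and third terms inside (13) sum to at most $\sum_j\pi^j\psi_j$. The choice of cell does not change the posterior, so the second term sums to
$$\sum_j\pi^j\,\mathbb E^j\sum_t\frac T{\bar\Gamma_t}W^j_t\,\mathbf 1\{j\text{ is charged at }e_t\}.$$
For a fixed $j$, we bound the inner expectation according to why $j$ is charged.

- If $\Gamma_j\le40\bar\Gamma_t$, then $T/\bar\Gamma_t\le40\sqrt{T/h_j}$. By (9), these trials contribute at most $120(1+\Lambda_j)\sqrt{h_jT}$.
- If $h_j\le H$, then (9) bounds the contribution by $3(1+\Lambda_j)h_jT/B$.
- If $j$ is loud, then $h_j>H$, and (10) bounds the contribution by $C(1+\Lambda_j)\ln(2T)HT/B$.

The Bayesian regret is thus at most $C\sqrt k\ln(2T)\sum_j\pi^j(1+\Lambda_j)\psi_j$. Apply the inequality $\pi\ln(1/\pi)\le\pi\ln A+1/A$ with $A=3JT$. Since $1\le\psi_j\le3T$, the Bayesian regret is at most
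$$\sum_j\pi^jU_j,\qquad\text{where }U_j=C\sqrt k\ln^2(2JT)\,\psi_j.$$
The numbers $U_j$ do not depend on the prior.

**Step 4: removing the prior.** Pools, choices and clicks take finitely many values. There are therefore finitely many deterministic policies, and Algorithm 1 is a mixture of them.

Consider the game whose payoff is regret minus $U_{j^*}$. By Step 3 and von Neumann's minimax theorem, every finite set of environments admits a mixture with nonpositive payoff on all of its members. Each environment imposes a closed condition on a compact simplex. Hence one mixture works for all environments.

Finally, fix $M$ and any adaptive arrival process, which may be randomized and may see the real-valued payoffs. The law of the next pool, given earlier pools, choices and clicks, does not depend on which click-based policy is used. Given the entire past, the next clicks are independent Bernoulli variables with mean $q_{e_t}$. Drawing in advance one pool for each possible history therefore represents this process as a mixture of deterministic arrival rules.

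This proves (6). The statement about hidden features follows from (2). □

### Proof of Proposition 1

Generate a single click with probability $(2+r_t)/4$, so that $q_e=(2+M_e)/4$. As before we may assume $B\le T$, and now $\alpha=Z^{-1/3}$. Put $n_0=\lceil2\alpha^{-2}\ln(4ZT)\rceil$.

In (11), bound the term of any cell with fewer than $n_0$ earlier plays by $p_e$. In expectation, these terms sum to at most $Zn_0\le CB\ln(2T)$. We then need Lemma 1 only for cells already played $n_0$ times.

The second click was used only in group (b). Let $\mathcal B$ be the event that, for some cell, the average of its first $n_0$ clicks differs from its mean by more than $\alpha/2$. Hoeffding's inequality gives $P'(\mathcal B)\le1/(2T)$.

A posterior variance is at most the posterior squared error of this average. Hence a trial in group (b) satisfies
$$\tfrac34W_t\le V'_t\le\alpha^2/4+P'(\mathcal B\mid\mathcal H_t).$$
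Since $W_t>\alpha^2$, it follows that $W_t\le2P'(\mathcal B\mid\mathcal H_t)$. Group (b) therefore contributes at most one. The rest of the proof is unchanged. □

### Proof of Theorem 2

Let $\varepsilon_t=(\hat M_t(a_t)-M_{e_t})^2\le4$, and let $\bar\varepsilon_t$ be its conditional mean before $a_t$ is drawn. We use two published facts.

- Exponential weights with square loss on $[0,1]$ and rate $1/2$ has regret at most $2\ln(1/w)$ against an expert of initial weight $w$ [5, Section 3.3].
- The distribution in step 3 has conditional regret at most $2k/\gamma+\gamma\bar\varepsilon_t/4$ [8, Lemma 3].

With suitable constants, the next three estimates hold together with probability at least $1-1/T$.

**Training error.** Let $\hat q_t$ be the predicted click probability, and let $\tilde q$ be the expert for the piece containing $M$. Summing over training trials, the first fact gives
$$\sum(\hat q_t-q_{e_t})^2\le CD_l\iota+1+2\sum(b_t-q_{e_t})(\hat q_t-\tilde q_{e_t}).$$
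By Hoeffding's lemma and the associated exponential supermartingale, the last term is at most
$$\tfrac14\sum(\hat q_t-\tilde q_{e_t})^2+C\iota\le\tfrac12\sum(\hat q_t-q_{e_t})^2+C\iota.$$
Since $\varphi'\ge1/5$, the training trials satisfy $\sum\varepsilon_t\le CD_l\iota$.

**Comparing sums.** For any adapted sequence $Y_t\in[0,4]$, the process $\exp\sum(\mathbb E[Y_t\mid\text{past}]/8-Y_t/4)$ is a supermartingale. By a union bound, on every interval of trials,
$$\sum\mathbb E[Y_t\mid\text{past}]\le2\sum Y_t+C\iota.$$
Apply this to $\varepsilon_t$, conditioning before the arm is drawn. Apply it also to $\varepsilon_t\mathbf 1\{\text{heads}\}$ and $\varepsilon_t\mathbf 1\{\text{tails}\}$, conditioning before the coin is tossed.

It follows that on every interval, both $\sum\varepsilon_t$ and $\sum\bar\varepsilon_t$ are at most $C\iota$ plus $C$ times the smaller of the training error and the held-out error.

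**Accuracy of the statistic.** Condition on the history at the start of an epoch, and imagine that the epoch continues until trial $T$. Arrivals are oblivious, and held-out payoffs never reach the forecaster. The choices, coins and forecasts of this continuation are therefore independent of its held-out noise. Condition on them as well.

With $E(I)=\sum_{s\in I}\varepsilon_s$, expanding (5) gives
$$\hat E(I)-E(I)=2\sum_{s\in I}\eta_s\big(M_{e_s}-\hat M_s(a_s)\big)+\Big(\sum_en_e\bar\eta_e^2-z(I)\Big).$$
Here $n_e$ and $\bar\eta_e$ are the count and average noise of cell $e$ in $I$. The first term is $N(0,4E(I))$. The second is a centered chi-square variable with at most $NK$ degrees of freedom. Standard tail bounds, with a union bound over epochs and trials, give
$$|\hat E(I)-E(I)|\le E(I)/2+C\sqrt{NK}\,\iota.$$

**Conclusion.** The first two estimates give $E(I)\le CD_l\iota$ throughout. For large enough $C_1$, an epoch with $D\ge D_l$ therefore never ends. Hence $D\le2D_l$ at all times.

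In each epoch, the stopping rule gives $E(I)\le C(D+\sqrt{NK})\iota$, since the last trial adds at most four. The epoch thus satisfies
$$\sum\bar\varepsilon_t\le C\iota\min\{D_l,\ D+\sqrt{NK}\}.$$
By the second fact, summing over $D=D_0,2D_0,\dots$ yields
$$\mathbf R(T)\le2+C\iota\sqrt{kT}\Big(\sqrt{D_l}+\frac{\min\{D_l,\sqrt{NK}\}}{\sqrt{D_0}}\Big).$$
The last fraction is at most $\sqrt{D_0}$ when $l=0$. When $l\ge1$, it is at most $\sqrt K\le\sqrt{D_l}$. □

### Proof of Theorem 3

Set every $\boldsymbol\theta^{\mathbf x}_u$ to zero. Call arm $K$ *safe*, and call the cells of all other arms *risky*. Put $n_1=\min\{N,K-1\}$ and $n_2=\max\{N,K-1\}$. The risky cells form $n_2$ parallel lines, each of length $n_1$. To *offer* a risky cell $(u,a)$ is to present user $u$ with the pool $\{a,K\}$.

**Step 1: known dimension.** A matrix supported on the first $\min\{l,n_1\}$ cells of each line has rank at most $l$. Choose $n=\min\{T,\ n_2\min\{l,n_1\}\}$ of these cells, and offer each for $t_0=\lfloor T/n\rfloor$ trials. Give them independent random means $\pm1/(2\sqrt{t_0})$.

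For each cell, the two signs induce laws with divergence at most $1/2$. By Pinsker's inequality, each of its trials is played wrongly with probability at least $1/4$. These arrivals are oblivious, and they give
$$\mathbf R_l(T)\ge c\min\{T,\sqrt{n_2lT}\}. \tag{14}$$

The classes are nested, so also $\mathbf R_l(T)\ge B$. It remains to prove
$$\mathbf R_l(T)\ge c\min\{T,\ TE/B\},\qquad\text{where }E=\min\{n_2l,\ (n_1n_2)^{2/3},\ B^{2/3}\}.$$

Let $\kappa>0$ be a small absolute constant, and put $G=\lfloor\kappa E\rfloor$. If $G<n_2$, then (14) with $l=1$ shows that $B\ge c\min\{T,TE/B\}$, and we are done. Assume from now on that $G\ge n_2$.

**Step 2: the instances.** Put
$$p=\lceil G/n_2\rceil,\qquad f=\lceil6\sqrt G\rceil,\qquad m=\lceil(4B/G)^2\rceil,\qquad\Delta=m^{-1/2}.$$
We have $p\le2G/n_2$, $f\le7\sqrt G$ and $G\le B$. For small $\kappa$, it follows that
$$pf\le n_1,\qquad2p+1\le l,\qquad\frac G{6B}\le\Delta\le\frac G{4B},\qquad G\Delta^2\le\frac{\kappa^3}{16}.$$

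Cut $p$ segments of $f$ cells from each line, at the same positions in every line. Select $G$ of these segments. The safe arm has mean $\Delta$ for every user, and all other unselected cells have mean zero.

Under $P_0$, the selected cells also have mean zero. This matrix lies in $\mathcal M_1$.

Under $P_1$, segment $i$ receives an independent vector $\mathbf g_i\sim N(0,\Delta^2\mathbf I_2)$. Its $s$-th cell has mean $\mathbf z_s^{\mathsf T}\mathbf g_i$, where
$$\mathbf z_s=\big(\cos(\pi s/f),\ \sin(\pi s/f)\big).$$
This matrix has rank at most $2p+1\le l$.

The arrival rule is the same under both laws. It visits the selected segments in order, and leaves a segment after $m$ risky plays in it. While in segment $i$, it computes the Gaussian posterior mean $\boldsymbol\mu_i$ of $\mathbf g_i$ according to $P_1$. It offers a cell minimizing $|\mathbf z_s^{\mathsf T}\boldsymbol\mu_i|$. Once all segments are exhausted, it presents only the safe arm.

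Under $P_1$, the mean of the offered cell has a Gaussian posterior $N(\nu_t,\sigma_t^2)$ with
$$|\nu_t|\le\frac\pi{2f}\|\boldsymbol\mu_i\|,\qquad\Delta^2/2\le\sigma_t^2\le\Delta^2. \tag{15}$$
The first bound follows from the spacing of the directions. The second holds because the posterior precision lies between $\Delta^{-2}\mathbf I_2$ and $(\Delta^{-2}+m)\mathbf I_2$. By Jensen's inequality, $\mathbb E_1\|\boldsymbol\mu_i\|^2\le2\Delta^2$ at every stopping time.

**Step 3: the learner rarely finishes.** Under $P_0$, exhausting the segments costs $Gm\Delta=G/\Delta\ge4B$. The expected regret is at most $B$, so this happens with probability at most $1/4$.

Only risky plays distinguish the two laws. Each contributes divergence
$$\mathrm{KL}\big(N(\nu_t,1+\sigma_t^2)\,\|\,N(0,1)\big)\le\nu_t^2/2+\sigma_t^4/4.$$
There are at most $m$ such plays in each segment. By (15),
$$\mathrm{KL}(P_1\|P_0)\le Gm\Big(\frac{\pi^2\Delta^2}{4f^2}+\frac{\Delta^4}4\Big)\le\frac{\pi^2}{144}+\frac1{64}<\frac18,$$
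where the divergence is between the laws of the observed history. Their total variation distance is at most $1/4$. Under $P_1$, the segments therefore remain unexhausted with probability at least $1/2$.

**Step 4: regret.** At a fixed trial $t$, (15) and Markov's inequality give
$$P_1(\text{a risky cell is offered and }|\nu_t|>\Delta)\le\frac{\pi^2}{4f^2\Delta^2}\sum_{i=1}^G\mathbb E_1\|\boldsymbol\mu_i\|^2\le\frac{\pi^2}{72}<\frac17.$$
So with probability at least $1/3$, a risky cell with $|\nu_t|\le\Delta$ is offered.

On this event, either choice has conditional regret at least $c_0\Delta$, where $c_0=\mathbb E(\zeta/\sqrt2-2)_+>0$ for a standard Gaussian $\zeta$. The expected regret under $P_1$ is thus at least $c_0\Delta T/3$.

It remains to enforce bounded means. Let $S=\sum_i\|\mathbf g_i\|^2$. When $S\le1$, the matrix lies in $\mathcal M_l$, and its natural factorization has vectors of norm at most $\sqrt2$. When $S>1$, the regret of one trial is at most
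$$2\sqrt S\le2e^{(S-1)/(4\Delta^2)}.$$
Since $S/\Delta^2$ is chi-square with $2G$ degrees of freedom, this event contributes at most
$$T\,2^{G+1}e^{-1/(4\Delta^2)}\le2Te^{-1/(8\Delta^2)}\le16\Delta^2T.$$
For small $\kappa$, this is at most $c_0\Delta T/6$. Some matrix with $S\le1$ therefore has regret at least $c_0\Delta T/6\ge cTE/B$. □

### Proof of Corollary 1

Put $n=N+K$, $H=(NK)^{2/3}$ and $\rho=\max\{1,(H/n)^{1/4}\}$.

For the upper bound, apply Theorem 1 with $B=\rho\sqrt{nT}$. Since $\min\{D_l,H\}\le\sqrt{D_lH}$, we have $\Psi_B(l)\le3\rho\sqrt{D_lT}$ for every $l\ge1$.

For the lower bound, (14) suffices when $H\le n$. Otherwise take $l=\lceil H/n\rceil$. By (14), $\mathbf R_1(T)\ge cNK$, so Theorem 3 gives $\mathbf R_1(T)\,\mathbf R_l(T)\ge cHT/d$. The product of the two ratios at dimensions $1$ and $l$ is therefore of order at least $\sqrt{H/n}$. One of them is of order at least $\rho$. □
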